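# Minimal Model Reasoning with Inclusion Dependencies: Keep It Finite!

Claude

*Autonomous unpublished manuscript*

## Abstract

Reasoning in models where all predicates are minimized is known to be undecidable for the description logic $\mathcal{EL}$, and hence for guarded tuple-generating dependencies (TGDs). We show that it is undecidable even for *inclusion dependencies*. Given a database, a set of inclusion dependencies of arity at most five, and a fact, it is $\Sigma^1_2$-complete to decide whether the fact holds in some, possibly infinite, minimal model. Infinite models are essential for this. Over *finite* minimal models the problem is 2ExpTime-complete, both for inclusion dependencies and for linear TGDs with disjunction and denial constraints. For DL-Lite$_{\rm core}$ with role inclusions, satisfiability of a conjunction of possibly negated basic concepts in a finite minimal model is ExpTime-complete and first-order rewritable. All results make the unique name assumption.

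## 1 Introduction

A model is *minimal* if none of its facts can be spared. Restricting attention to such models is the idea behind circumscription (McCarthy 1980) and part of the stable model semantics. In database theory, they are known as superset repairs. The basic question is whether a given situation can arise without assuming anything unnecessary.

**Example 1.** Suppose that every employee has a boss, and that bosses are employees:
$$\mathsf{Emp}(x)\to\exists y\,\mathsf{Boss}(x,y),\qquad \mathsf{Boss}(x,y)\to\mathsf{Emp}(y).$$
Over the database $\{\mathsf{Emp}(ann)\}$, the fact $\mathsf{Emp}(bob)$ holds in a minimal model, in which Bob is Ann's boss and his own. Once $\mathsf{Boss}(ann,ann)$ is added to the database, it holds in no minimal model, although it is still classically consistent.

In description logics (DLs), minimization has mostly been studied together with fixed or varying predicates (Bonatti, Lutz, and Wolter 2009). Recent work shows that minimizing *all* predicates is already problematic. Undecidability was proved for $\mathcal{ELIO}$ by Di Stefano and Šimkus (2024). Di Stefano et al. (2025) strengthened this to $\mathcal{EL}$, and thus to guarded TGDs of arity two, and recovered decidability through acyclicity. Earlier, Alviano, Morak, and Pieris (2017) had obtained undecidability for guarded and for sticky TGDs with stable negation. At the other end of the scale, the problem is in NL for DL-Lite$_{\rm core}$ (Bonatti et al. 2023).

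All these undecidable languages can combine several facts in a rule body. This leaves the *linear* TGDs, whose bodies are single atoms. They include the inclusion dependencies (INDs) of Example 1 and the positive axioms of DL-Lite$^{\mathcal H}_{\rm core}$, the logic underlying OWL 2 QL. Classically, INDs are very well behaved: query answering is in PSpace (Johnson and Klug 1984), and finite and unrestricted models give the same answers (Rosati 2011).

We settle minimal model reasoning for INDs and linear TGDs, over both unrestricted and finite models.

- It is $\Sigma^1_2$-complete to decide whether a fact holds in some minimal model of a given database and a given set of INDs of arity at most five (Theorem 1). No negation, disjunction, key or disjointness constraint is used. Since $\Sigma^1_2$ is also an upper bound for arbitrary TGDs, INDs are as hard as the general case. The same degree is known for the existence of countable minimal models in full first-order logic (Schlipf 1987).

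- Over finite minimal models, the problem is decidable and 2ExpTime-complete (Theorem 2). The upper bound needs no acyclicity, and covers linear TGDs with disjunction, denial constraints and goals with negation. The lower bound holds for INDs of unbounded arity.

- For DL-Lite$^{\mathcal H}_{\rm core}$, satisfiability of a conjunction of possibly negated basic concepts in a finite minimal model is ExpTime-complete and first-order rewritable (Theorem 3). Over unrestricted models we prove ExpTime-hardness for this logic, but leave decidability open.

The reduction for $\mathcal{EL}$ builds finite minimal models. By Theorem 2, no reduction of that kind can work for INDs. Ours exploits infinite models that contain no minimal model at all.

## 2 Preliminaries

We fix a countably infinite set of *values*. Distinct values denote distinct objects, which is the unique name assumption. A *fact* is an atom whose arguments are values. An *instance* is a set of facts, and a *database* is a finite instance.

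A *disjunctive linear TGD* is a rule
$$\beta(\bar x)\to\textstyle\bigvee_j\exists\bar y_j\,H_j(\bar x,\bar y_j)$$
in which no values occur, $\beta$ is an atom with variables $\bar x$, and each $H_j$ is a conjunction of atoms. It is a *linear TGD* if it has one disjunct. It is an *IND* if, in addition, the head is a single atom and no variable occurs twice in the same atom. Sets of rules are always finite.

A *trigger* in an instance $I$ is a rule together with a fact $\beta(\bar a)\in I$. A *witness* for it is a set of facts $H_j(\bar a,\bar b)\subseteq I$. Thus $I$ satisfies a set $\Sigma$ of rules iff every trigger has a witness.

**Definition 1.** A *model* of $(\Sigma,D)$, for a database $D$, is an instance $I\supseteq D$ that satisfies $\Sigma$. It is *minimal* if no proper subset of it is a model.

**Observation 1.** Let $I$ be a model. Starting from $D$ and repeatedly adding one witness from $I$ for each trigger yields a countable model contained in $I$. If $I$ is minimal, this model is $I$.

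In particular, having only countably many values is no restriction.

A *goal* is a sentence $\exists\bar x\,(\varphi(\bar x)\wedge\neg\psi(\bar x))$. Here $\varphi$ is a conjunction of atoms containing all of $\bar x$, and $\psi$ is a possibly empty union of conjunctive queries. Both may mention values, so a single fact is a goal.

The problem **MinModSat** asks, given $\Sigma$, $D$ and a goal, whether the goal holds in some minimal model of $(\Sigma,D)$. The problem **FinMinModSat** asks for a finite minimal model.

A *denial constraint* is a negated Boolean conjunctive query. Such constraints are preserved under taking subsets, so adding them to $\Sigma$ only discards the minimal models that violate them. They can therefore be moved into $\psi$.

A binary relation $<$, not necessarily transitive, is *well-founded* if there is no infinite sequence $y_0,y_1,\dots$, repetitions allowed, with $y_{i+1}<y_i$ for all $i$.

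## 3 Undecidability of MinModSat

We begin with an example of the main technique. It lets us require a fact without providing any justification for it.

**Example 2.** Consider the database $\{P\}$ and the INDs
$$P\to\exists y\,R(y),\qquad R(y)\to\exists y'\,S(y,y'),\qquad S(y,y')\to R(y').$$
Adding an infinite path $R(y_0),S(y_0,y_1),R(y_1),\dots$ gives a model. It is not minimal, since the first two facts of the path can be deleted. The same is true of every tail. Endless descents of this kind are familiar from circumscription (Etherington, Mercer, and Reiter 1985).

Now add the rules $Q\to\exists y\,A(y)$ and $A(y)\to R(y)$. If $Q$ holds for some other reason, the fact $A(y_0)$ anchors the path, which can then no longer be shortened. So in a minimal model where $S$ is well-founded, $P$ can hold only together with $Q$. Yet no rule derives $Q$ from $P$.

To use this idea, we must also enforce well-foundedness with INDs. The two ingredients together give our main result.

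**Theorem 1.** *MinModSat is $\Sigma^1_2$-complete for INDs. Hardness holds for predicates of arity at most five and goals consisting of one fact.*

For membership, note that instances are subsets of a countable computable set and that being a model is an arithmetical property. The problem thus has the form $\exists I\,\forall J\,(\text{arithmetical})$. This argument applies to arbitrary TGDs. The rest of the section proves hardness.

### 3.1 Checks and Well-Foundedness

Let $\Gamma$ be a set of INDs over predicates of arity at most four, including a nullary predicate $\mathsf{Go}$ and a binary predicate $\mathsf{Prec}$. Assume that every model of $(\Gamma,\{\mathsf{Go}\})$ contains a $\mathsf{Prec}$-fact.

A *check* is an IND $P(\bar v)\Rightarrow Q(\bar x)$ over these predicates that has no existential variables and in which $Q$ has arity at most two. Let $\Theta$ be a finite set of checks. We call an instance *good* if

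- it is a minimal model of $(\Gamma,\{\mathsf{Go}\})$,
- it satisfies $\Theta$, and
- its relation $\mathsf{Prec}$ is well-founded.

The checks take no part in the minimization.

**Lemma 1.** *From $\Gamma$ and $\Theta$ one can compute a set $\Sigma$ of INDs of arity at most five, a database $D$ and a fact that belongs to some minimal model of $(\Sigma,D)$ iff a good instance exists.*

We give every predicate of $\Gamma$ a new first argument. We put the rules of $\Gamma$ into $\Sigma$, with one new variable $w$ in that position in both body and head. For every check $\theta=(P(\bar v)\Rightarrow Q(\bar x))$ we add a copy of Example 2:
$$\begin{aligned}
P(w,\bar v)&\to\exists y\,R_\theta(w,\bar x,y) &&(1)\\
R_\theta(w,\bar x,y)&\to\exists y'\,S_\theta(w,\bar x,y,y') &&(2)\\
S_\theta(w,\bar x,y,y')&\to R_\theta(w,\bar x,y') &&(3)\\
Q(w,\bar x)&\to\exists y\,A_\theta(w,\bar x,y) &&(4)\\
A_\theta(w,\bar x,y)&\to R_\theta(w,\bar x,y). &&(5)
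\end{aligned}$$
The relations that should be well-founded are collected in one predicate:
$$\begin{aligned}
S_\theta(w,\bar x,y,y')&\to\mathsf{Below}(w,y,y') &&(6)\\
\mathsf{Prec}(w,y,y')&\to\mathsf{Below}(w,y,y'). &&(7)
\end{aligned}$$
The last five rules describe a walk that descends along $\mathsf{Below}$:
$$\begin{aligned}
\mathsf{Init}(w)&\to\exists y\,\mathsf{At}(w,y) &&(8)\\
\mathsf{At}(w,y')&\to\exists u,y\,\mathsf{Below}(u,y,y') &&(9)\\
\mathsf{Below}(u,y,y')&\to\mathsf{At}(u,y) &&(10)\\
\mathsf{At}(u,y)&\to\exists w\,\mathsf{Switch}(u,w) &&(11)\\
\mathsf{Switch}(u,w)&\to\mathsf{Go}(w). &&(12)
\end{aligned}$$

The database $D$ uses two values, $c$ and $\star$. It consists of $\mathsf{Init}(c)$, $\mathsf{Switch}(c,\star)$, and the fact $P(\star,\dots,\star)$ for every predicate $P$. We call the latter the *$\star$-facts*. They witness all of their own triggers. The goal is $\mathsf{Go}(c)$.

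Intuitively, a walk that descends forever with first argument $c$ satisfies (11) through the database, and never needs the goal. The goal becomes necessary only if every descent ends. This is a form of the flooding technique (Eiter and Gottlob 1995; Di Stefano et al. 2025) that needs no conjunction.

For the next three claims, let $I$ be a minimal model of $(\Sigma,D)$ containing $\mathsf{Go}(c)$. Write $y<y'$ if $\mathsf{Below}(c,y,y')\in I$, and let
$$M=\{P(\bar a)\mid P\text{ is a predicate of }\Gamma\text{ and }P(c,\bar a)\in I\}.$$

**Claim 1.** *The relation $<$ is well-founded.*

*Proof.* Suppose that $y_{i+1}<y_i$ for all $i\ge0$, and let
$$J=D\cup\{\mathsf{At}(c,y_i),\ \mathsf{Below}(c,y_{i+1},y_i)\mid i\ge1\}.$$
Then $J\subseteq I$ by (10). The instance $J$ satisfies (8)–(10) by construction. It satisfies (11) and (12) because $D$ contains $\mathsf{Switch}(c,\star)$ and $\mathsf{Go}(\star)$. The other rules are triggered only by $\star$-facts. So $J$ is a model that omits $\mathsf{Go}(c)$, contradicting minimality. ∎

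**Claim 2.** *$M$ is a minimal model of $(\Gamma,\{\mathsf{Go}\})$.*

*Proof.* It is a model because the rules taken from $\Gamma$ preserve their first argument. Suppose that $M'\subsetneq M$ is also a model. Delete from $I$ all facts $P(c,\bar a)$ with $P(\bar a)\in M\setminus M'$. The rules taken from $\Gamma$ still hold. The only other rule with a predicate of $\Gamma$ in its head is (12), and $\mathsf{Go}(c)$ has been kept. No fact of $D$ has been deleted. We obtain a smaller model, a contradiction. ∎

**Claim 3.** *$M$ satisfies $\Theta$.*

*Proof.* Suppose that a check $\theta$ requires $Q(\bar a)$, but $Q(c,\bar a)\notin I$. The set $Y=\{y\mid R_\theta(c,\bar a,y)\in I\}$ is nonempty by (1).

Only (4) has $A_\theta$ in its head. Hence $I$ contains no fact $A_\theta(c,\bar a,y)$, since such a fact could be deleted. Likewise, only (2) has $S_\theta$ in its head, so $S_\theta(c,\bar a,y,y')\in I$ implies $y\in Y$.

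By Claim 1, $Y$ has a $<$-minimal element $y_0$. By (6) and the previous paragraph, $I$ contains no fact $S_\theta(c,\bar a,y,y_0)$. Rules (2) and (3) therefore give some $y_1\in Y$ with $y_1\neq y_0$.

Delete $R_\theta(c,\bar a,y_0)$ and all facts $S_\theta(c,\bar a,y_0,y')$. Rule (1) still has the witness $R_\theta(c,\bar a,y_1)$. Rule (2) has lost only witnesses of a deleted fact. No trigger of (3) or (5) requires $R_\theta(c,\bar a,y_0)$. We again obtain a smaller model. ∎

By (7) and Claims 1–3, $M$ is good. The converse completes the proof of Lemma 1.

**Claim 4.** *If a good instance $M$ exists, then some minimal model of $(\Sigma,D)$ contains $\mathsf{Go}(c)$.*

*Proof.* After renaming, $M$ avoids $c$, $\star$ and infinitely many other values. Let $d$ be a new value. We build $I$ from $D$ in four steps.

1. Add $P(c,\bar a)$ for every $P(\bar a)\in M$.
2. For every check $\theta$ with head predicate $Q$ and every $Q(\bar a)\in M$, take new values $y_0,y_1,\dots$. Add $A_\theta(c,\bar a,y_0)$, and add $R_\theta(c,\bar a,y_i)$ and $S_\theta(c,\bar a,y_i,y_{i+1})$ for all $i$.
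3. Close under (6), (7) and (10). The resulting relation $<$ is a disjoint union of $\mathsf{Prec}$ and the paths of step 2. It is therefore nonempty and well-founded.
4. For every fact $\mathsf{At}(c,y)$ such that $y$ has no $<$-predecessor, add $\mathsf{Below}(d,y,y)$ and $\mathsf{At}(d,y)$. Finally, add $\mathsf{Switch}(d,c)$.

Rule (1) holds because $M$ satisfies $\Theta$, rule (8) because $<$ is nonempty, and rule (9) by step 4. The other rules hold by construction. So $I$ is a model.

Let $J\subseteq I$ be a model. By (8), it contains a fact $\mathsf{At}(c,y)$. Choose a $<$-minimal such $y$. Its witness for (9) in $J$ cannot be of the form $\mathsf{Below}(c,y',y)$, since (10) would then contradict the choice of $y$. The witness is therefore $\mathsf{Below}(d,y,y)$. By (10)–(12), $J$ contains $\mathsf{At}(d,y)$, $\mathsf{Switch}(d,c)$ and $\mathsf{Go}(c)$.

Minimality of $M$ now implies that $J$ contains all facts of step 1. Every trigger of (2)–(5) has exactly one witness in $I$, so $J$ contains the facts of step 2, and hence those of step 3. If $y$ has no $<$-predecessor, then $\mathsf{Below}(d,y,y)$ is the only witness of (9) for $\mathsf{At}(c,y)$. So $J$ also contains the facts of step 4, and $J=I$. ∎

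### 3.2 Encoding Arithmetic

Minimality makes suitably generated relations functional, and checks impose inclusions between them. This combination is well known to be dangerous (Mitchell 1983; Chandra and Vardi 1985). To obtain the exact degree, we use functional equations in the style of Robinson (1967).

A *system* consists of finitely many unary function symbols and finitely many equations $f=g\circ h$ between them. We require that it contain the symbols $s,z,l,r,\delta,\delta'$ and the equations
$$\delta=l\circ\delta,\qquad\delta'=r\circ\delta,\qquad\delta'=\delta\circ s.\tag{13}$$
A *solution* interprets the symbols as functions $\mathbb N\to\mathbb N$ that satisfy the equations, with $s$ the successor function and $z$ the constant $0$. It is *well-founded* if the relation $\{(l(n),r(n))\mid n\in\mathbb N\}$ is.

**Lemma 2.** *It is $\Sigma^1_2$-hard to decide whether a system has a well-founded solution.*

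*Proof.* The equation $s=s\circ i$ makes $i$ the identity. With auxiliary symbols we can therefore express equations between arbitrary compositions, which we write as words. The equations
$$\delta z=z,\quad \delta s=ss\delta,\quad K\delta=z,\quad Ks\delta=sK,\quad L\delta=i,\quad Ls\delta=L$$
have a unique solution. In it, $\delta(n)=2n$ and $n+1=2^{K(n)}(2L(n)+1)$. So $n\mapsto(K(n),L(n))$ is a bijection from $\mathbb N$ to $\mathbb N^2$. We write $\langle\cdot,\cdot\rangle$ for its inverse.

Given $f$ and $g$, the equations $Kh=f$ and $Lh=g$ uniquely define their pointwise pairing $h=\langle f,g\rangle$. The equations
$$h\circ\langle z,i\rangle=f,\qquad h\circ\langle sK,L\rangle=g\circ\langle h,i\rangle$$
uniquely define $h$ by primitive recursion. Let $\alpha$ be an unconstrained symbol, and code tuples by iterated pairing. By induction, every primitive recursive definition relative to $\alpha$ translates into equations that have exactly one solution for each $\alpha$, namely the intended one.

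Let $X\subseteq\mathbb N$ be $\Sigma^1_2$. By Kleene's normal form (see Rogers 1967, Chapter 16), there is a primitive recursive relation $V$ such that
$$e\in X\iff\exists\alpha\,\forall\beta\,\exists k\ V(e,\alpha{\restriction}k,\beta{\restriction}k).$$
Let $T_{e,\alpha}$ be the tree of finite sequences $\sigma$ such that $V(e,\alpha{\restriction}k,\sigma{\restriction}k)$ fails for all $k\le|\sigma|$. Then $e\in X$ iff, for some $\alpha$, this tree has no infinite branch.

Fix a standard bijective coding of finite sequences by numbers, and define $l$ and $r$ as follows.

- Let $l(2n)=2n$ and $r(2n)=2n+2$.
- If $n$ codes a nonempty sequence in $T_{e,\alpha}$ whose parent has code $n'$, let $l(2n+1)=2n+1$ and $r(2n+1)=2n'+1$.
- For all other $n$, let $l(2n+1)=0$ and $r(2n+1)=2$.

These functions are primitive recursive in $\alpha$, uniformly in $e$, and they satisfy (13) with $\delta'(n)=2n+2$. They enumerate a copy of the successor relation on the even numbers, and the child–parent relation of $T_{e,\alpha}$ on the odd numbers. The system defining them thus has a well-founded solution iff $e\in X$. ∎

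*Proof of Theorem 1.* Given a system, let $\Gamma$ consist of the following INDs, for all its symbols $f$ and equations $\eta$:
$$\begin{array}{ll}
\mathsf{Go}\to\exists x\,\mathsf{Zero}(x) & \mathsf{Zero}(x)\to\mathsf{Num}(x)\\
\mathsf{Num}(x)\to\exists y\,F_f(x,y) & F_s(x,y)\to\mathsf{Num}(y)\\
\mathsf{Num}(x)\to\exists y,y'\,\mathsf{Edge}(x,y,y')\quad & \mathsf{Edge}(x,y,y')\to\mathsf{Prec}(y,y')\\
\mathsf{Num}(x)\to\exists y,y'\,\mathsf{Eq}_\eta(x,y,y').
\end{array}$$
Every model of $(\Gamma,\{\mathsf{Go}\})$ contains a $\mathsf{Prec}$-fact. The checks are:

- $F_f(x,y)\Rightarrow\mathsf{Num}(y)$ for every $f$, and $F_z(x,y)\Rightarrow\mathsf{Zero}(y)$;
- $\mathsf{Edge}(x,y,y')\Rightarrow F_l(x,y)$ and $\mathsf{Edge}(x,y,y')\Rightarrow F_r(x,y')$;
- for every equation $\eta=(f=g\circ h)$, three checks with body $\mathsf{Eq}_\eta(x,y,y')$ and heads $F_h(x,y)$, $F_g(y,y')$ and $F_f(x,y')$.

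By Lemmas 1 and 2, it suffices to show that a good instance exists iff the system has a well-founded solution.

Given such a solution, take $\mathsf{Go}$, $\mathsf{Zero}(0)$ and, for every $n\in\mathbb N$, the facts $\mathsf{Num}(n)$, $F_f(n,f(n))$, $\mathsf{Edge}(n,l(n),r(n))$, $\mathsf{Prec}(l(n),r(n))$ and $\mathsf{Eq}_\eta(n,h(n),f(n))$, where $\eta=(f=g\circ h)$. Every trigger has exactly one witness, and every fact is reached from $\mathsf{Go}$. So this model is minimal, and it is clearly good.

Conversely, let $M$ be good. By Observation 1, it contains a single fact $\mathsf{Zero}(a_0)$, and $\mathsf{Num}$ consists of values $a_0,a_1,\dots$ with $F_s(a_n,a_{n+1})$. For the same reason, each $F_f$ is a function with domain $\mathsf{Num}$, and every $\mathsf{Prec}$-fact comes from an $\mathsf{Edge}$-fact. The checks ensure that these functions map into $\mathsf{Num}$ and satisfy the equations. They also ensure that $z$ is the constant $a_0$ and that $\mathsf{Prec}=\{(l(a_n),r(a_n))\mid n\in\mathbb N\}$.

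By (13), $\mathsf{Prec}$ contains $(\delta(a_n),\delta(a_{n+1}))$ for every $n$. Since $\mathsf{Prec}$ has no cycle, the $a_n$ are pairwise distinct. Identifying $a_n$ with $n$ gives a well-founded solution. ∎

## 4 Finiteness to the Rescue

The proof of Theorem 1 depends on models that can be shrunk forever. A finite model always contains a minimal one, and for linear rules this is enough to regain decidability.

**Theorem 2.** *FinMinModSat is 2ExpTime-complete for disjunctive linear TGDs with denial constraints. The lower bound holds for INDs of unbounded arity and goals consisting of one fact.*

### 4.1 Forced Facts

Call a fact *forced* in a model $I$ if it belongs to every model $J\subseteq I$. In the finite, it suffices to test whether the facts of the goal are forced.

**Lemma 3.** *The goal $\exists\bar x\,(\varphi\wedge\neg\psi)$ holds in a finite minimal model iff there are a finite model $I$ and a tuple $\bar a$ such that $I\not\models\psi(\bar a)$ and every fact of $\varphi(\bar a)$ is forced in $I$.*

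*Proof.* In a minimal model every fact is forced. Conversely, a finite model $I$ contains a minimal one. That model contains all facts forced in $I$, and it falsifies $\psi(\bar a)$ because $\psi$ is monotone. ∎

Forcing can be tested by cascading deletions, as in the computation of subset repairs for INDs (Chomicki and Marcinkowski 2005). For $g\in I$, let $\mathrm{Del}(g)$ be the least set $X\subseteq I$ such that $g\in X$ and, whenever every witness of a trigger intersects $X$, the fact of that trigger is in $X$.

**Lemma 4.** *A fact $g\in I$ is forced in the model $I$ iff $\mathrm{Del}(g)$ intersects $D$.*

*Proof.* If a model $J\subseteq I$ omits $g$, then $I\setminus J$ has both closure properties. Hence it contains $\mathrm{Del}(g)$, which is therefore disjoint from $D$. Conversely, $I\setminus\mathrm{Del}(g)$ satisfies $\Sigma$ and omits $g$. It is a model if $\mathrm{Del}(g)$ is disjoint from $D$. ∎

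We express this test in *guarded negation fixpoint logic* (GNFP). Its formulas are built from atoms and equalities using $\wedge$, $\vee$, $\exists$, guarded negations $\alpha\wedge\neg\chi$, and guarded least fixpoints without first-order parameters. A guard $\alpha$ is an atom that contains all free variables of the guarded formula and whose predicate is not a fixpoint variable. Finite satisfiability of GNFP is in 2ExpTime (Bárány, ten Cate, and Segoufin 2015).

We also use constants, which need not occur in guards, and negated sentences. Both can be eliminated in polynomial time. Replace the constants by variables $\bar z$, add $\bar z$ as arguments to every predicate and fixpoint variable, guard negated sentences by a new atom over $\bar z$, and quantify $\bar z$ existentially. This preserves finite satisfiability.

*Proof of Theorem 2, upper bound.* Introduce constants for the values in $D$ and in the goal, and further constants $\bar a$ for the variables $\bar x$ of the goal.

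To manage with one fixpoint variable $X$, we represent facts by elements, called *tags*. We add a unary predicate $\mathsf{Tag}$ and, for each predicate $P$, a predicate $\mathsf{Tag}_P$ with one more argument. For an atom $P(\bar u)$, let
$$X[P(\bar u)]=\exists t\,(\mathsf{Tag}_P(t,\bar u)\wedge X(t)).$$

Fix an atom $g$ of $\varphi(\bar a)$. The formula $\mathrm{Step}_P(\bar u)$ has the disjunct $\bar u=\bar b$ if $g=P(\bar b)$. For each rule $P(\bar v)\to\bigvee_j\exists\bar y_jH_j$, it has the disjunct
$$\exists\bar v\,\Big(\bar u=\bar v\wedge P(\bar v)\wedge\neg\bigvee_j\exists\bar y_j\bigwedge_{\alpha\in H_j}\big(\alpha\wedge\neg X[\alpha]\big)\Big).$$
Let $X_g$ be the least fixpoint of
$$X(t)\ \leftrightarrow\ \mathsf{Tag}(t)\wedge\neg\bigvee_P\exists\bar u\,\big(\mathsf{Tag}_P(t,\bar u)\wedge\neg\mathrm{Step}_P(\bar u)\big).$$
Every negation is guarded, and $X$ occurs positively.

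Consider any structure in which $g$ holds. Induction on the stages of the fixpoint shows that $X_g[f]$ implies $f\in\mathrm{Del}(g)$, however the tags are arranged. If each fact has one tag of its own, the converse also holds, by induction on $\mathrm{Del}(g)$.

Now take the conjunction of $D$, $\Sigma$, $\varphi(\bar a)$, $\neg\psi(\bar a)$, the inequalities between constants for distinct values, and
$$\bigwedge_{g\in\varphi(\bar a)}\ \bigvee_{f\in D}X_g[f].$$
A rule is written as $\neg\exists\bar x\,(\beta\wedge\neg\bigvee_j\exists\bar y_jH_j)$, so this is a GNFP sentence of polynomial size. By Lemmas 3 and 4, it has a finite model iff the goal holds in a finite minimal model. ∎

### 4.2 A Matching Lower Bound

A *stack game* has a finite set of states, including $q_0$ and $q_f$, and a set of moves $(q,o,q')$ with $o\in\{\mathrm{push}_1,\mathrm{push}_2,\mathrm{push}_*,\mathrm{pop}_1,\mathrm{pop}_2\}$. A position is a pair $(q,v)$ of a state and a word $v\in\{1,2\}^*$. The *winning* positions form the least set that contains $(q_f,\varepsilon)$, and that contains $(q,v)$ whenever some move $(q,o,q')$ satisfies one of the following:

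- $o=\mathrm{push}_a$ with $a\in\{1,2\}$, and $(q',va)$ is winning;
- $o=\mathrm{push}_*$, and both $(q',v1)$ and $(q',v2)$ are winning;
- $o=\mathrm{pop}_a$, $v=v'a$, and $(q',v')$ is winning.

The game is *won* if $(q_0,\varepsilon)$ is winning. This is then shown by a finite derivation.

In a *succinct* stack game, the states are all words of length $n$ over an alphabet $\Omega$ with at least two symbols. Moves are specified by *patterns* $\tau=(i,p,o,p')$ with $p,p'\in\Omega^2$. The pattern applies to the states that have $p$ at positions $i,i+1$. It replaces $p$ by $p'$ and performs $o$.

Alternating auxiliary pushdown automata with work space $S(n)\ge\log n$ accept exactly the languages in $\bigcup_k\mathrm{DTIME}(2^{2^{kS(n)}})$ (Ladner, Lipton, and Stockmeyer 1984). Stack games are a normal form for these automata. The states are the configurations without the stack, and stack symbols are coded in binary. A universal choice is a $\mathrm{push}_*$ followed by a pop, and the automaton clears its stack and tape before accepting. Deciding whether a stack game is won is therefore ExpTime-hard, and 2ExpTime-hard for succinct games.

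*Proof of Theorem 2, lower bound.* Given a succinct game, we take the following INDs, for all patterns $\tau$ and $a\in\{1,2\}$. The tuples $\bar s,\bar s'$ have length $n$.
$$\begin{array}{ll}
\mathsf{At}(\bar s,x)\to\exists\bar s',y\,\mathsf{Move}_\tau(\bar s,x,\bar s',y)\quad&\mathsf{Move}_\tau(\bar s,x,\bar s',y)\to\mathsf{At}(\bar s',y)\\
\mathsf{At}(\bar s,x)\to\exists u\,\mathsf{Exit}(\bar s,x,u)&\mathsf{Exit}(\bar s,x,u)\to\exists\bar w,y\,\mathsf{Switch}(u,\bar w,y)\\
\mathsf{Switch}(u,\bar w,y)\to\mathsf{Go}(\bar w,y)&\mathsf{Go}(\bar w,x)\to\mathsf{Node}(\bar w,x)\\
\mathsf{Node}(\bar w,x)\to\exists y\,\mathsf{Child}_a(\bar w,x,y)&\mathsf{Child}_a(\bar w,x,y)\to\mathsf{Node}(\bar w,y)
\end{array}$$
The database consists of $\mathsf{At}(q_0,\varepsilon)$ and all $\star$-facts. The goal is $\mathsf{Go}(\bar c,\varepsilon)$. Here $\bar c$ is a tuple of the same length as $\bar w$ that lists $\star$ and every symbol of $\Omega$ polynomially often.

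Further INDs, without existential variables, derive the following facts for all states $q$ and patterns $\tau$. If $\tau$ applies to $q$, we write $o$ for its operation and $q'$ for the resulting state.

| From | derive | provided that |
|---|---|---|
| $\mathsf{Node}(\bar c,x)$ | $\mathsf{Move}_\tau(q,x,\bar\star,\star)$ | $\tau$ does not apply to $q$ |
| $\mathsf{Child}_a(\bar c,x,y)$ | $\mathsf{Move}_\tau(q,x,q',y)$ | $\tau$ applies and $o\in\{\mathrm{push}_a,\mathrm{push}_*\}$ |
| $\mathsf{Child}_a(\bar c,x,y)$ | $\mathsf{Move}_\tau(q,y,q',x)$ | $\tau$ applies and $o=\mathrm{pop}_a$ |
| $\mathsf{Child}_a(\bar c,x,y)$ | $\mathsf{Move}_\tau(q,y,\bar\star,\star)$ | $\tau$ applies and $o=\mathrm{pop}_{3-a}$ |
| $\mathsf{Go}(\bar c,x)$ | $\mathsf{Move}_\tau(q,x,\bar\star,\star)$ | $\tau$ applies and $o$ is a pop |
| $\mathsf{Child}_a(\bar c,x,y)$ | $\mathsf{Exit}(q,y,\star)$ | always |
| $\mathsf{Go}(\bar c,x)$ | $\mathsf{Exit}(q,x,\star)$ | $q\ne q_f$ |

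Polynomially many INDs suffice, because INDs can permute arguments (cf. Casanova, Fagin, and Papadimitriou 1984). Fix a row, $\tau$ and $a$. For the last row, also fix a position at which $q$ differs from $q_f$. The arguments other than $x,y$ then split into blocks of at most two, each ranging independently over a short list. For example, away from the rewritten positions, the pair $(q_j,q'_j)$ ranges over $\{(b,b)\mid b\in\Omega\}$.

One IND copies the node arguments and all these lists into a new predicate, taking each list entry from its own positions of $\bar c$. One IND per block rotates the list of that block. A final IND projects to the node arguments and the first entries of the lists. These rules derive exactly the facts described.

Suppose that the game is won, by a derivation that uses words of length at most $m$. We build a finite model. Its nodes are the words of length at most $m$ and one more node $\infty$, which serves as both children of itself and of every word of length $m$. Take $D$ and the corresponding $\mathsf{Node}$- and $\mathsf{Child}_a$-facts with prefix $\bar c$. Add the goal, and add $\mathsf{At}(q,x)$ for all states $q$ and nodes $x$. Add $\mathsf{Exit}(q_f,\varepsilon,d)$ and $\mathsf{Switch}(d,\bar c,\varepsilon)$ for a new value $d$, and close under the INDs for the table.

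If the derivation uses $\tau$ at $(q,v)$, then all $\mathsf{Move}_\tau$-witnesses for $\mathsf{At}(q,v)$ lead to premises of that step. So every submodel contains $\mathsf{At}(q_f,\varepsilon)$. The only $\mathsf{Exit}$-witness for this fact uses $d$, and hence the goal is forced. By Lemma 3, it holds in a finite minimal model.

Conversely, let $I$ be a minimal model containing the goal. Choose a map $h$ on words with $h(\varepsilon)=\varepsilon$ and $\mathsf{Child}_a(\bar c,h(v),h(va))\in I$. Suppose that the game is not won.

Consider a non-winning position $(q,v)$ with $\mathsf{At}(q,h(v))\in I$. By the table, $I$ contains $\mathsf{Exit}(q,h(v),\star)$. For every $\tau$, it also contains a fact $\mathsf{Move}_\tau(q,h(v),\dots)$ that ends either in $(\bar\star,\star)$ or in $(q',h(v'))$ with $(q',v')$ non-winning. Choose one such fact for each $\tau$. Together with $D$, these $\mathsf{At}$-, $\mathsf{Exit}$- and $\mathsf{Move}_\tau$-facts, over all such positions, form a submodel without the goal. This contradicts minimality. ∎

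## 5 Consequences for Related Formalisms

### 5.1 DL-Lite

In DL-Lite$^{\mathcal H}_{\rm core}$ (Artale et al. 2009), a *role* is a role name or its inverse. A *basic concept* is a concept name or $\exists r$ for a role $r$. A TBox $\mathcal T$ contains axioms $B\sqsubseteq B'$, $B\sqsubseteq\neg B'$ and $r\sqsubseteq s$, for basic concepts $B,B'$ and roles $r,s$. These are INDs and denial constraints, and an ABox $\mathcal A$ is a database.

As goals we take conjunctions $C$ of basic concepts and negated basic concepts, with $k\ge1$ positive conjuncts. MinModSat is then the concept satisfiability problem of Di Stefano et al. (2025). It includes non-subsumption between basic concepts.

**Theorem 3.** *For DL-Lite$^{\mathcal H}_{\rm core}$ and such goals $C$:*

1. *FinMinModSat is in ExpTime.*
2. *For fixed $\mathcal T$, $C$ and finite signature, the ABoxes for which FinMinModSat has a positive answer are first-order definable.*
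3. *FinMinModSat and MinModSat are ExpTime-hard, even if $C$ is a conjunction of two concept names.*

We first adapt Lemma 4 to basic concepts. On roles, let $\sqsubseteq^*$ be the reflexive and transitive closure of the role inclusions and their inverses. On basic concepts, let it be the reflexive and transitive closure of the positive concept inclusions and of $\exists r\sqsubseteq\exists s$ for $r\sqsubseteq^*s$.

For an individual $a$, let $\mathrm{tp}(a)$ be the set of basic concepts that hold at $a$ in $\mathcal A$ itself. A pair $(B,a)$ is *asserted* if $B\in\mathrm{tp}(a)$. A pair $(\exists r,a)$ is *settled* if $\exists s\in\mathrm{tp}(a)$ for some role $s\sqsubseteq^*r$.

Given a model $I$ of $\mathcal T$, let $F(B_0,e)$ be the least set of pairs that contains $(B_0,e)$ and is closed under two rules:

- **(a)** if it contains $(B',d)$ and $B\sqsubseteq^*B'$, then it contains $(B,d)$;
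- **(b)** if it contains $(\exists r^-,d')$ for every $r$-successor $d'$ of $d$ in $I$, then it contains $(\exists r,d)$.

For a set $U$ of individuals, define $F_U(B_0,e)$ in the same way, except that (b) may not derive a settled pair $(\exists r,a)$ with $a\in U$.

**Claim 5.** *Let $I$ be a model of $(\mathcal T,\mathcal A)$ and $U$ a set of individuals. The following are equivalent: (i) $B_0$ holds at $e$ in every model $J\subseteq I$; (ii) $F(B_0,e)$ contains an asserted pair; (iii) $F_U(B_0,e)$ contains an asserted pair.*

*Proof.* Write $F$ and $F_U$ for the two sets. By induction, a model $J\subseteq I$ in which $B_0$ fails at $e$ falsifies all pairs of $F$. So (ii) implies (i).

If (ii) fails, let $J$ keep the facts $A(d)$ of $I$ with $(A,d)\notin F$, and the facts $r(d,d')$ of $I$ with $(\exists r,d),(\exists r^-,d')\notin F$. By (b), a basic concept $B$ holds at $d$ in $J$ iff it does in $I$ and $(B,d)\notin F$. By (a), $J$ satisfies $\mathcal T$. It contains $\mathcal A$, and so refutes (i).

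Clearly (iii) implies (ii). Suppose that (iii) fails, and let $(\exists r,a)$ be settled through an assertion $s(a,b)$. Then $b$ is an $r$-successor of $a$. We have $(\exists r^-,b)\notin F_U$, since otherwise (a) would derive the asserted pair $(\exists s^-,b)$. So the forbidden instances of (b) are never applicable. Hence $F_U=F$, and (ii) fails. ∎

A *certificate for $U$* is a finite model $I$ of $\mathcal T$ with an element $e$ satisfying $C$, such that:

- no individual outside $U$ occurs in $I$;
- each $a\in U$ satisfies all of $\mathrm{tp}(a)$;
- for each positive conjunct $B_0$ of $C$, the set $F_U(B_0,e)$ contains an asserted pair $(B,a)$ with $a\in U$.

A certificate need not contain the role assertions of $\mathcal A$.

**Claim 6.** *Suppose that $(\mathcal T,\mathcal A)$ is satisfiable. The following are equivalent: (i) $C$ is satisfiable in a finite minimal model; (ii) the set of all individuals has a certificate; (iii) some set of at most $k$ individuals has a certificate.*

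*Proof.* Claim 5 shows that (i) implies (ii). To obtain (iii), keep one suitable individual for each positive conjunct and rename the others to new values. This only removes restrictions on (b).

Now let $I,e$ be a certificate for a set $U$. The knowledge base has a finite model (Rosati 2008). Take a copy of it that is disjoint from $I$, in which the individuals outside $U$ keep their names. Let $I'$ be the union of $I$, this copy, and the closure of the role assertions of $\mathcal A$ under the role inclusions.

Every individual $a$ already satisfies $\mathrm{tp}(a)$, so the added edges change no basic concept. Hence $I'$ is a finite model of $(\mathcal T,\mathcal A)$ in which $e$ satisfies $C$. An element $d$ of $I$ gains an $r$-successor only if $d\in U$ and $(\exists r,d)$ is settled. All derivations for $F_U$ therefore remain valid in $I'$. By Claim 5, $e$ satisfies $C$ in any minimal model contained in $I'$. ∎

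*Proof of Theorem 3.* Classical satisfiability is decidable in polynomial time and is first-order rewritable (Calvanese et al. 2007). It remains to deal with certificates.

(1) Finite satisfiability of guarded fixpoint logic is in ExpTime for sentences whose subformulas have boundedly many free variables (Bárány and Bojańczyk 2012). We express condition (ii) of Claim 6 in this logic, with $e$ as the only constant.

Represent the individuals by nonempty, pairwise disjoint unary predicates $M_a$ whose members satisfy $\mathrm{tp}(a)$. Require $\mathcal T$ and $C(e)$. As before, pairs are represented by tags, with $X[B,x]=\exists t\,(\mathsf{Tag}_B(t,x)\wedge X(t))$. For a positive conjunct $B_0$, let $X_{B_0}$ be the least fixpoint of
$$X(t)\leftrightarrow\bigwedge_B\forall x\,(\mathsf{Tag}_B(t,x)\to\mathrm{Step}_B(x)).$$
The disjuncts of $\mathrm{Step}_B(x)$ are:

- $x=e$, if $B=B_0$;
- $X[B',x]$, for each $B'$ with $B\sqsubseteq^*B'$;
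- $\forall y\,(r(x,y)\to X[\exists r^-,y])\wedge\bigwedge_{(\exists r,a)\text{ settled}}\neg M_a(x)$, if $B=\exists r$.

For each $B_0$, require $\forall x\,(M_a(x)\to X_{B_0}[B,x])$ for some asserted pair $(B,a)$.

A certificate gives a finite model of this sentence, with $M_a=\{a\}$ and one tag per pair. Conversely, a finite model gives a certificate, by naming any one member of each $M_a$ as $a$. The sentence has polynomial size. After eliminating the constant as in Section 4.1, its subformulas have at most three free variables.

(2) Whether $U$ has a certificate depends only on the sets $\mathrm{tp}(a)$ for $a\in U$. Condition (iii) of Claim 6 is thus a finite disjunction of statements of the form "there are $j\le k$ distinct individuals with exactly these types". Each of them is first-order.

(3) Given a stack game, we take the following axioms, for all moves $\tau=(q,o,q')$, all $a\in\{1,2\}$ and all $i\in\{0,1,2\}$:
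$$\begin{array}{llll}
\mathsf{At}_q\sqsubseteq\exists m_\tau&\exists m_\tau^-\sqsubseteq\mathsf{At}_{q'}&\mathsf{At}_{q_f}\sqsubseteq\exists\mathsf{exit}&\exists\mathsf{exit}^-\sqsubseteq\mathsf{Go}\\
\mathsf{Go}\sqsubseteq\mathsf{Node}&\mathsf{Node}\sqsubseteq\exists\mathsf{ch}_a&\exists\mathsf{ch}_a^-\sqsubseteq\mathsf{Node}\\
\mathsf{Go}\sqsubseteq\exists\mathsf{no}_a&\exists\mathsf{ch}_a^-\sqsubseteq\exists\mathsf{no}_{3-a}&\exists\mathsf{ch}_a^-\sqsubseteq\exists\mathsf{no}_0&\exists\mathsf{no}_i^-\sqsubseteq\mathsf{Sink}\\
\mathsf{Sink}\sqsubseteq\exists\mathsf{all}&\exists\mathsf{all}^-\sqsubseteq\mathsf{Sink}&\mathsf{Sink}\sqsubseteq\neg\mathsf{Root}&\mathsf{no}_0\sqsubseteq\mathsf{exit}.
\end{array}$$
If $o\in\{\mathrm{push}_a,\mathrm{push}_*\}$, we add $\mathsf{ch}_a\sqsubseteq m_\tau$. If $o=\mathrm{pop}_a$, we add $\mathsf{ch}_a^-\sqsubseteq m_\tau$ and $\mathsf{no}_a\sqsubseteq m_\tau$.

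Sinks take over the part played by $\star$. We add $\mathsf{Sink}\sqsubseteq A$ for every concept name $A\ne\mathsf{Root}$, and both $\mathsf{all}\sqsubseteq r$ and $\mathsf{all}\sqsubseteq r^-$ for every role name $r$. The ABox is $\{\mathsf{Root}(\varepsilon),\mathsf{At}_{q_0}(\varepsilon)\}$, and $C=\mathsf{Root}\sqcap\mathsf{Go}$.

Suppose that the game is won using words of length at most $m$. We build a model on these words and one sink, which carries a loop for every role and all concept names except $\mathsf{Root}$.

- The role $\mathsf{ch}_a$ leads from $v$ to $va$, or to the sink if $|v|=m$.
- The roles $\mathsf{no}_1,\mathsf{no}_2$ lead from $\varepsilon$ to the sink, and $\mathsf{no}_0,\mathsf{no}_{3-a}$ lead from each word $va$ to the sink.
- $\mathsf{Node}$ and every $\mathsf{At}_q$ hold everywhere.
- We add $\mathsf{Root}(\varepsilon)$, $\mathsf{Go}(\varepsilon)$ and $\mathsf{exit}(\varepsilon,\varepsilon)$, and close under the role inclusions.

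At a step of the derivation that uses $\tau$, the $m_\tau$-successors are exactly the words in its premises. So every submodel contains $\mathsf{At}_{q_f}(\varepsilon)$. The only $\mathsf{exit}$-successor of $\varepsilon$ is $\varepsilon$, and thus $\mathsf{Go}(\varepsilon)$ is forced. By Lemma 3, $C$ is satisfiable in a finite minimal model.

Conversely, let $I$ be any minimal model satisfying $C$. By minimality, $\mathsf{Root}$ holds only at $\varepsilon$. So $\mathsf{Go}(\varepsilon)\in I$, and $\varepsilon$ is not a sink. Choose $h$ with $h(\varepsilon)=\varepsilon$ and $\mathsf{ch}_a(h(v),h(va))\in I$. Suppose that the game is not won.

Let $J$ contain $\mathsf{Root}(\varepsilon)$, all concept facts about sinks, and all role facts on pairs linked by $\mathsf{all}$. For every non-winning $(q,v)$ with $\mathsf{At}_q(h(v))\in I$, add that fact and the following edges of $I$:

- for each move $\tau=(q,o,q')$, an $m_\tau$-edge from $h(v)$ to a sink or to some $h(v')$ with $(q',v')$ non-winning;
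- if $q=q_f$, an $\mathsf{exit}$-edge from $h(v)$ to a sink, which exists because $v\ne\varepsilon$.

In $J$, sinks satisfy every basic concept except $\mathsf{Root}$. At other elements, the only positive concept inclusions that apply are the first three displayed, and the chosen facts satisfy them. Role inclusions apply only to pairs linked by $\mathsf{all}$, which carry all roles. So $J\subseteq I$ is a model without $\mathsf{Go}(\varepsilon)$, a contradiction. ∎

Once relations of higher arity are allowed, Theorem 1 applies to the DL-Lite family. The logic DLR-Lite$_{\mathcal R}$ (Calvanese et al. 2013) has inclusions between projections of relations, and every rule constructed for Lemma 1 is such an inclusion. Add $\mathsf{Mark}(c)$ to the database, for a new concept name $\mathsf{Mark}$, and use the goal $\mathsf{Mark}\sqcap\mathsf{Go}$. This shows that MinModSat is $\Sigma^1_2$-complete for DLR-Lite$_{\mathcal R}$.

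### 5.2 Tuple-Generating Dependencies and Stable Models

By Theorem 1, MinModSat is $\Sigma^1_2$-complete for linear, guarded and sticky TGDs, since each of these classes contains the INDs.

Di Stefano et al. (2025) observe that a fact $g$ holds in a minimal model iff the rules together with $\neg g\to\bot$ have a stable model in the sense of Alviano, Morak, and Pieris (2017). Existence of a possibly infinite stable model is therefore $\Sigma^1_2$-hard for INDs with one such ground constraint. By Theorem 2, existence of a finite stable model is 2ExpTime-complete for theories of this form.

## 6 Conclusion

Minimal model reasoning is as hard for inclusion dependencies as for arbitrary TGDs. For linear rules, the undecidability comes entirely from infinite models. Over finite minimal models, it suffices to verify that the goal is forced, and this is decidable without any acyclicity condition. For DL-Lite$^{\mathcal H}_{\rm core}$ it is even first-order rewritable. Linear rules thus differ from $\mathcal{EL}$ and guarded TGDs, where finite models already cause undecidability.

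We have not settled unrestricted MinModSat for INDs of arity two, three or four. In particular, its decidability for DL-Lite$^{\mathcal H}_{\rm core}$ remains open. Our checks keep a tuple fixed along an entire infinite path, which binary INDs cannot do directly, so that case seems to require a different idea.

## References

Alviano, M.; Morak, M.; and Pieris, A. 2017. Stable model semantics for tuple-generating dependencies revisited. In *Proc. PODS*.

Artale, A.; Calvanese, D.; Kontchakov, R.; and Zakharyaschev, M. 2009. The DL-Lite family and relations. *J. Artif. Intell. Res.* 36.

Bárány, V., and Bojańczyk, M. 2012. Finite satisfiability for guarded fixpoint logic. *Inf. Process. Lett.* 112. arXiv:1104.2262.

Bárány, V.; ten Cate, B.; and Segoufin, L. 2015. Guarded negation. *J. ACM* 62.

Bonatti, P.; Di Stefano, F.; Ortiz, M.; and Šimkus, M. 2023. Circumscription in DL-Lite: Progress report. In *Proc. DL*, CEUR-WS 3515.

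Bonatti, P.; Lutz, C.; and Wolter, F. 2009. The complexity of circumscription in DLs. *J. Artif. Intell. Res.* 35.

Calvanese, D.; De Giacomo, G.; Lembo, D.; Lenzerini, M.; and Rosati, R. 2007. Tractable reasoning and efficient query answering in description logics: The DL-Lite family. *J. Autom. Reason.* 39.

Calvanese, D.; De Giacomo, G.; Lembo, D.; Lenzerini, M.; and Rosati, R. 2013. Data complexity of query answering in description logics. *Artif. Intell.* 195.

Casanova, M.; Fagin, R.; and Papadimitriou, C. 1984. Inclusion dependencies and their interaction with functional dependencies. *J. Comput. Syst. Sci.* 28.

Chandra, A., and Vardi, M. 1985. The implication problem for functional and inclusion dependencies is undecidable. *SIAM J. Comput.* 14.

Chomicki, J., and Marcinkowski, J. 2005. Minimal-change integrity maintenance using tuple deletions. *Inf. Comput.* 197.

Di Stefano, F.; Manière, Q.; Ortiz, M.; and Šimkus, M. 2025. Minimal model reasoning in description logics: Don't try this at home! In *Proc. KR*. arXiv:2508.05350.

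Di Stefano, F., and Šimkus, M. 2024. Equilibrium description logics: Results on complexity and relations to circumscription. In *Proc. KR*.

Eiter, T., and Gottlob, G. 1995. On the computational cost of disjunctive logic programming: Propositional case. *Ann. Math. Artif. Intell.* 15.

Etherington, D.; Mercer, R.; and Reiter, R. 1985. On the adequacy of predicate circumscription for closed-world reasoning. *Comput. Intell.* 1.

Johnson, D., and Klug, A. 1984. Testing containment of conjunctive queries under functional and inclusion dependencies. *J. Comput. Syst. Sci.* 28.

Ladner, R.; Lipton, R.; and Stockmeyer, L. 1984. Alternating pushdown and stack automata. *SIAM J. Comput.* 13.

McCarthy, J. 1980. Circumscription: A form of non-monotonic reasoning. *Artif. Intell.* 13.

Mitchell, J. 1983. The implication problem for functional and inclusion dependencies. *Inf. Control* 56.

Robinson, J. 1967. An introduction to hyperarithmetical functions. *J. Symb. Log.* 32.

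Rogers, H. 1967. *Theory of Recursive Functions and Effective Computability*. McGraw-Hill.

Rosati, R. 2008. Finite model reasoning in DL-Lite. In *Proc. ESWC*.

Rosati, R. 2011. On the finite controllability of conjunctive query answering in databases under open-world assumption. *J. Comput. Syst. Sci.* 77.

Schlipf, J. 1987. Decidability and definability with circumscription. *Ann. Pure Appl. Logic* 35.
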